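# Local Robustness of Graphical Priors and Elicited Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Two prior densities factorise over the same undirected graph, and their local DeRobertis separations are known only on certain margins. We determine exactly which families of margins control the local separation of the joint densities. This happens if and only if every full conditional is a fixed logarithmic pool of the conditionals that the margins supply. In that case there are explicit posterior error bounds for every observed likelihood. In every other case the margins can be in perfect local agreement while the posteriors merge arbitrarily slowly. The margins on at most $k$ parameters suffice if and only if each vertex has its own triangulation of the graph in which the cliques through that vertex have size at most $k$. For the global separation the order required is instead the block number of the graph, up to a constant factor. Certifying the smoothness of a prior can therefore require unboundedly larger margins than certifying its tails.

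## 1 Introduction

Let $f_0$ be the *functioning* prior used in an analysis and $g_0$ the *genuine* prior that it approximates. Write $f_n,g_n$ for the posteriors under a common observed likelihood, and $d_V(f,g)=\int|f-g|$. Smith [12], localising a measure of DeRobertis [4], introduced the separations

$$d_A^L(f,g)=\sup_{\theta,\phi\in A}|h(\theta)-h(\phi)|,\qquad h=\log(g/f),$$

which a positive likelihood leaves unchanged. He bounded $d_V(f_n,g_n)$ using two prior quantities. The first is the global separation $d^L$, in which $A$ is the whole space. It restricts the tails, and in discrete problems it is the distance of [2]. The second is $d^L_\rho$, the supremum of $d_A^L$ over open balls of radius $\rho$. It measures relative smoothness. These ideas are developed further in [13] and [14].

In high dimensions neither quantity can be assessed directly. What can be elicited is a conditional independence graph and some low dimensional margins. Section 6.3 of [12] accordingly proposes working with the clique margins of a decomposable graph. Here we ask, for an arbitrary graph, **which margins have to be locally close to force the joint densities to be locally close?**

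Two sufficient answers follow from classical formulae. One can use every Markov blanket [1], or the cliques and separators of one triangulation [8]. The size of the margins is then governed by the maximum degree or by the treewidth. Later work also gives sufficient conditions. Several integrated divergences are subadditive over a graph [3], [5], and [10] gives a condition under which a potential can be read from a single margin. To our knowledge no necessary and sufficient condition has been given for local separations, nor has the necessary order of the margins been found for either separation.

Section 2 defines a linear condition on a family of margins. Section 3 shows that it is necessary as well as sufficient, and calculates worst case separations. The main step is a construction which shows that no nonlinear bound can succeed where the linear one fails. Section 4 gives the consequences for posteriors. Section 5 determines how large the margins must be, exactly for the local separation and to within a constant factor for the global one. The longer proofs are in the Appendix.

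## 2 Margins and logarithmic pools

Let $G$ be a finite graph with vertex set $V$, and let $\Theta=\mathbb R^V$. Write $N(D)$ for the set of vertices outside $D$ with a neighbour in $D$. A *box* is a product $A=\prod_v A_v$ of nonempty intervals, which may be single points. Its projection on the coordinates in $H$ is $A_H$.

Let $\mathcal F(G)$ be the set of densities $f=\prod_C\psi_C(\theta_C)$, where $C$ runs over the complete sets of $G$, each $\psi_C$ is measurable with values in $(0,\infty)$, and every margin $f^H$ is everywhere finite. Densities are treated as functions, not as equivalence classes.

**Definition 1** A *scheme* $\mathcal H$ is a nonempty family of nonempty subsets of $V$. Let $\mathcal H_v$ consist of the members containing $v$. Let $\mathcal D_v$ consist of the connected subsets of $V\setminus\{v\}$ that contain a neighbour of $v$. A *pool at $v$* is a real vector $(c_H:H\in\mathcal H_v)$ such that

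$$\sum_H c_H=1,\qquad \sum_{H:\,H\cap D=\emptyset}c_H=0\quad\text{for all }D\in\mathcal D_v. \tag{1}$$

The scheme is *adequate* if it has a pool at every vertex.

The weights may be negative. They are a vertex by vertex version of Kikuchi's counting numbers [6]. Connected sets enter for the same reason as in [16], where the information measure of a Markov random field is shown to vanish on disconnected sets. The following elementary identity explains the name.

**Lemma 2** *If $c$ is a pool at $v$ and $f\in\mathcal F(G)$, then $\log f-\sum_Hc_H\log f^H$ does not depend on $\theta_v$. Equivalently,*

$$f(\theta_v\mid\theta_{V\setminus v})\propto\prod_{H\in\mathcal H_v} f(\theta_v\mid\theta_{H\setminus v})^{c_H}.$$

**Proof.** We have

$$\log f^H=\sum_{C\subseteq H}\log\psi_C+\sum_D\log m_D(\theta_{N(D)}),\qquad m_D=\int\prod_{C\cap D\ne\emptyset}\psi_C\,d\theta_D,$$

where $D$ runs over the components of $G-H$. Each $m_D$ is positive and finite, and its definition does not involve $H$. When $v\in H$, a term can involve $\theta_v$ only if $v\in C$ or $D\in\mathcal D_v$. For such terms, inclusion and exclusion give

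$$\mathbf 1\{C\subseteq H\}=\sum_{S\subseteq C\setminus v}(-1)^{|S|}\mathbf 1\{H\cap S=\emptyset\},$$

$$\mathbf 1\{D\text{ is a component of }G-H\}=\sum_{S\subseteq N(D)\setminus v}(-1)^{|S|}\mathbf 1\{H\cap(D\cup S)=\emptyset\}.$$

Every nonempty $S$ in the first sum, and every $D\cup S$ in the second, lies in $\mathcal D_v$. So by (1), in $\sum_H c_H\log f^H$ the coefficient of $\log\psi_C$ is one and that of $\log m_D$ is zero. ■

## 3 Joint and marginal local separations

### 3.1 What the margins can conceal

The next theorem shows that the local behaviour of the margins in one coordinate is subject to linear constraints only.

**Theorem 3** *Fix $v\in V$, real numbers $a$ and $(\nu_D:D\in\mathcal D_v)$, a bounded measurable $\tau:\mathbb R\to\mathbb R$, a bounded box $A$ and $\varepsilon>0$. Put*

$$y_H=a+\sum_{D\in\mathcal D_v:\,D\cap H=\emptyset}\nu_D\quad\text{if }v\in H,\qquad y_H=0\quad\text{if }v\notin H .$$

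*There exist $f,g\in\mathcal F(G)$, with pairwise interactions only, such that for every nonempty $H\subseteq V$*

$$\log (g^H/f^H)=y_H\,\tau(\theta_v)+r_H(\theta_{H\setminus v}), \tag{2}$$

*where $r_H$ is bounded, $C^\infty$, $\varepsilon$-Lipschitz and constant on $A_{H\setminus v}$. The density $f$ is bounded and agrees on $A$ with a positive $C^\infty$ density. If $\tau$ is continuous, or $C^\infty$, then so are $f$ and $g$.*

**Proof.** See the Appendix. ■

Note that $y_V=a$. For tolerances $\delta=(\delta_H:H\in\mathcal H)$ with $0\le\delta_H<\infty$, define

$$K_v(\delta)=\min\Big\{\sum_{H\in\mathcal H_v}|c_H|\,\delta_H:\ c\text{ is a pool at }v\Big\},$$

with $K_v(\delta)=\infty$ if there is no pool. Let $K=\sum_vK_v(1,\dots,1)$.

**Theorem 4**

*(a) If $\mathcal H$ is adequate, then for all $f,g\in\mathcal F(G)$, all boxes $A$ (including $\Theta$) and all $\rho>0$,*

$$d_A^L(f,g)\le K\max_{H\in\mathcal H}d^L_{A_H}(f^H,g^H),\qquad d_\rho^L(f,g)\le K\max_{H\in\mathcal H}d^L_\rho(f^H,g^H).$$

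*(b) If $\mathcal H$ has no pool at $v$, then for all $\tau,A,\varepsilon$ as in Theorem 3 there are $f,g\in\mathcal F(G)$, with the regularity stated there and with $d^L(f,g)<\infty$, such that*

$$d^L_{A_H}(f^H,g^H)=0,\qquad d^L_\rho(f^H,g^H)\le2\varepsilon\rho\qquad(H\in\mathcal H,\ \rho>0), \tag{3}$$

*and yet $\log(g/f)=\tau(\theta_v)+\text{constant}$ on $A$.*

**Proof.** (a) Write $h^H=\log(g^H/f^H)$. If $\theta$ and $\phi$ differ only at $v$ and $c$ is a pool at $v$, Lemma 2 gives

$$|h(\theta)-h(\phi)|\le\sum_{H\in\mathcal H_v}|c_H|\,|h^H(\theta_H)-h^H(\phi_H)|. \tag{4}$$

Move between two arbitrary points one coordinate at a time. The path stays in any box containing its ends, and no step is longer than the distance between the ends. Summing (4) gives both bounds.

(b) Since the linear system (1) is inconsistent, there are numbers $\nu_D$ with $1+\sum_{D\cap H=\emptyset}\nu_D=0$ for every $H\in\mathcal H_v$. Apply Theorem 3 with these numbers and $a=1$. ■

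Because $\tau$ is arbitrary, an inadequate scheme yields no finite bound of any form on $d^L_\rho(f,g)$, even for $C^\infty$ priors.

### 3.2 Worst case bounds

**Theorem 5** *Let $A$ be a bounded box other than a point, and let $J$ be the set of $v$ for which $A_v$ has positive length. Let $W$ be the supremum of $d_A^L(f,g)$ over all $f,g\in\mathcal F(G)$ satisfying $d^L_{A_H}(f^H,g^H)\le\delta_H$ for every $H\in\mathcal H$. Then*

$$\max_{v\in J}K_v(\delta)\le W\le\sum_{v\in J}K_v(\delta).$$

*In particular $W=K_v(\delta)$ when $A$ is a segment parallel to the $\theta_v$ axis.*

**Proof.** The upper bound follows from (4). For the lower bound fix $v\in J$. By linear programming duality, $K_v(\delta)$ is the supremum of $a$ over all $(a,\nu)$ with $|y_H|\le\delta_H$ for $H\in\mathcal H_v$. For any such $(a,\nu)$, apply Theorem 3 with a smooth bounded $\tau$ whose oscillation on $A_v$ is one. Then $d_A^L(f,g)=|a|$ and $d^L_{A_H}(f^H,g^H)=|y_H|$. ■

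**Example 6 (A chain)** Let $G$ be the path $1-2-3$. Take $v=2$, $a=1$, $\nu_{\{1\}}=\nu_{\{3\}}=-1$, and $\tau$ of oscillation one on $A_2$. Both clique separations on $A$ are then zero, whilst the joint separation and that of the separator $\{2\}$ both equal one. So the formula in Section 6.3 of [12], which subtracts separator separations from clique separations, does not hold as stated, and the cliques alone give no local bound. For the scheme $\{1,2\},\{2,3\},\{2\}$ the only pool at $2$ is $(1,1,-1)$. The exact worst case along the $\theta_2$ axis is therefore $\delta_{12}+\delta_{23}+\delta_2$, with the separator term added.

**Example 7 (A pentagon)** Let $G$ be the cycle on $\mathbb Z_5$, and let $\mathcal H$ consist of the five triples $\{i,i+1,i+3\}$. Give $\{0,1,3\},\{0,2,4\},\{0,2,3\}$ the weights $1,1,-1$. The only members of $\mathcal D_0$ missed by any of these triples are $\{1\}$ and $\{4\}$, and (1) holds for both. Thus

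$$f(\theta_0\mid\theta_1,\dots,\theta_4)\propto\frac{f(\theta_0\mid\theta_1,\theta_3)\,f(\theta_0\mid\theta_2,\theta_4)}{f(\theta_0\mid\theta_2,\theta_3)},$$

and by symmetry the scheme is adequate. No member consists of three consecutive vertices. So the scheme contains neither a vertex together with its Markov blanket nor the cliques of any triangulation.

## 4 Variation distance and adequate schemes

Part (a) of the next theorem is the type of bound given in [12], now stated in terms of margins. Part (b) shows that adequacy is exactly the condition for having one.

**Theorem 8**

*(a) Let $\mathcal H$ be adequate and $f_0,g_0\in\mathcal F(G)$. Suppose that $d^L(f_0^H,g_0^H)\le\Delta<\infty$ and $d_\rho^L(f_0^H,g_0^H)\le\omega(\rho)$ for all $H\in\mathcal H$. Then for any observed likelihood for which $f_n$ exists, and any open ball $B$ of radius $\rho$,*

$$d_V(f_n,g_n)\le e^{K\omega(\rho)}-1+2(e^{K\Delta}-1)\int_{\Theta\setminus B}f_n .$$

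*If $\omega(\rho)=2M\rho$ for all $\rho$ and $f_n$ has covariance matrix $\Sigma_n$, then also $d_V(f_n,g_n)\le KMe^{K\Delta}(2\operatorname{tr}\Sigma_n)^{1/2}$.*

*(b) Let $\mathcal H$ be inadequate and let the observed likelihood be $\exp(-n\|\theta\|^2/2)$. For any $\varepsilon>0$ and any positive sequence $\eta_n\downarrow0$ there are continuous $f_0,g_0\in\mathcal F(G)$, with $d^L(f_0,g_0)<\infty$ and satisfying (3) for $A=[-1,1]^V$, such that $d_V(f_n,g_n)\ge\eta_n$ for all large $n$. If a jump across one hyperplane is allowed, then $\liminf d_V(f_n,g_n)>0$ is possible.*

**Proof.** Write $g_n=rf_n$, where $r=e^h/\int e^hf_n$.

(a) Let $\theta,\phi$ be independent draws from $f_n$. Since $\mathbb E\,r=1$, we have $d_V(f_n,g_n)\le\mathbb E|r(\theta)-r(\phi)|$. Also

$$|r(\theta)-r(\phi)|=\min\{r(\theta),r(\phi)\}\,\big(e^{|h(\theta)-h(\phi)|}-1\big).$$

Apply Theorem 4(a) on each of the events $\{\theta,\phi\in B\}$, $\{\theta\notin B\}$ and $\{\phi\notin B\}$ to obtain the first bound. For the second, $h$ is $KM$-Lipschitz and $r\le e^{K\Delta}$, so $|r(\theta)-r(\phi)|\le KMe^{K\Delta}\|\theta-\phi\|$.

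(b) Use Theorem 4(b) with $\tau$ odd and nondecreasing, and put $\tau_n=\tau(n^{-1/2})$. The prior $f_0$ is bounded, and is continuous and positive at the origin. Hence under $f_n$ the law of $\sqrt n\,\theta$ tends to the standard normal. Each of the sets

$$E_\pm=\{\theta\in A:\ \pm\theta_v>n^{-1/2}\}$$

therefore has probability tending to $\Phi(-1)>0$.

On $A$ we have $r=C_ne^{\tau(\theta_v)}$ for a constant $C_n$. If $C_n\ge1/\cosh\tau_n$ then $r-1\ge\tanh\tau_n$ on $E_+$. Otherwise $1-r\ge\tanh\tau_n$ on $E_-$. Thus

$$d_V(f_n,g_n)\ge(\Phi(-1)+o(1))\tanh\tau_n .$$

For the first claim choose $\tau$ continuous with $\tau_n=\sqrt{\eta_n}$. For the second take the sign function. ■

## 5 How large must the margins be?

### 5.1 Local separation and triangulations

A *triangulation* of $G$ is a decomposable (chordal) graph on $V$ containing $G$.

**Definition 9** The *local order* $\lambda(G)$ is the least $k$ for which the scheme of all nonempty sets of at most $k$ vertices is adequate. Let $w_v(G)$ be the minimum, over triangulations of $G$, of the size of the largest clique containing $v$.

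**Theorem 10** *The scheme of all nonempty sets of at most $k$ vertices has a pool at $v$ if and only if $k\ge w_v(G)$. Hence*

$$\lambda(G)=\max_{v\in V}\ \min_{\text{triangulations}}\ \max_{\text{cliques }C\ni v}|C| .$$

**Proof.** Take a junction tree of a triangulation [8]. For $H\ni v$ let $c_H$ be the number of cliques equal to $H$ minus the number of separators equal to $H$. The cliques and separators containing $v$ are the nodes and edges of a subtree, so $\sum c_H=1$.

If $D\in\mathcal D_v$, the cliques and separators meeting $D$ also form a subtree, because $D$ is connected. The two subtrees intersect, because $D$ contains a neighbour of $v$. Their intersection is again a tree, so $\sum_{H\cap D\ne\emptyset}c_H=1$. This proves (1), and hence sufficiency. For necessity see the Appendix. ■

Exchanging the first maximum with the minimum gives the treewidth plus one. Making $V\setminus\{v\}$ complete shows that $w_v(G)\le\deg(v)+1$. The theorem thus contains both classical bounds. Example 7 shows that its necessity half is not automatic, since pools need not come from triangulations.

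**Corollary 11** *The nonempty complete sets of $G$ form an adequate scheme if and only if $G$ is decomposable.*

**Proof.** If $G$ is decomposable, use the pools just constructed. Otherwise let $v,u_1,\dots,u_m$ be a chordless cycle with $m\ge3$, and put $P=\{u_1,\dots,u_m\}$. A complete set $H\ni v$ meets $P$ in $\emptyset$, $\{u_1\}$ or $\{u_m\}$. So

$$\mathbf 1\{u_1\notin H\}+\mathbf 1\{u_m\notin H\}-\mathbf 1\{H\cap P=\emptyset\}=1 .$$

Summing against a pool at $v$ would give $0=1$. ■

### 5.2 Global separation and blocks

Integration contracts the global separation, although by Example 6 it need not contract a local one. This permits nonlinear bounds and leads to a different answer.

Let the *global order* $\gamma(G)$ be the least $k\geq 1$ for which some constant $K'$ satisfies

$$d^L(f,g)\le K'\max_{|H|\le k}d^L(f^H,g^H)\qquad\text{for all }f,g\in\mathcal F(G).$$

By Theorem 4(a), $\gamma(G)\le\lambda(G)$. The *block number* $\beta(G)$ is the largest $b$ for which $G$ has $b$ vertices, no two of which can be separated by deleting fewer than $b$ other vertices [15].

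**Theorem 12** *For every graph,*

$$\beta(G)/7<\gamma(G)\le2\beta(G).$$

*Moreover, if $1\le t\le\beta(G)/7$, there are continuous $f,g\in\mathcal F(G)$ with $d^L(f,g)=2\beta(G)$ and with $\max_{|H|\le t}d^L(f^H,g^H)$ arbitrarily small.*

**Proof.** See the Appendix. ■

**Example 13 (A spatial hierarchical prior)** The $m\times m$ lattice, $m\ge2$, has treewidth $m$ but local order at most $5$. Now add a hyperparameter $v$ adjacent to every site. In any triangulation every maximal clique contains $v$, and the new graph $G$ has treewidth $m+1$. Hence

$$\lambda(G)=m+2 .$$

Every vertex but one has degree at most $5$, so the proof of Theorem 12 gives $\gamma(G)\le6$. Margins on six parameters thus certify the tail condition of [12], however large the lattice. Yet the local separations of all the margins on $m+1$ parameters, taken together, place no restriction on the roughness of $g_0/f_0$ in the hyperparameter.

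### 5.3 Discussion

Local smoothness is the weaker of the two assumptions in [12], but it is the harder one to verify from margins. An adequate scheme transfers any modulus of smoothness to the joint prior, and an inadequate one transfers none.

These are worst case statements over all priors respecting the graph. Within a parametric family fewer margins may suffice. Two quantities have been determined only up to a factor: the global order, and the worst case in Theorem 5 for boxes that are not segments. The system (1) can have exponentially many equations, and we make no claim about the complexity of solving it.

## 6 Appendix

### 6.1 Proof of Theorem 3

The construction is in the spirit of a Riesz product. We first show that one real parameter can imitate several independent variables. Let $X$ be uniform on $\Omega=\{-\frac12,0,\frac12\}$, and put $\kappa=\mathbb EX^2=1/6$.

**Lemma 14** *Given $M\ge0$, a bounded interval $I$ and $\varepsilon'>0$, there are a bounded positive $C^\infty$ density $\pi$ on $\mathbb R$ and $C^\infty$ functions $e_1,\dots,e_M:\mathbb R\to[-\frac12,\frac12]$, vanishing on $I$ and with $|e_i'|\le\varepsilon'$, such that*

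$$\int\prod_ie_i^{j_i}\,\pi=\prod_i\mathbb EX^{j_i}\qquad\text{for all }j\in\{0,1,2\}^M. \tag{5}$$

**Proof.** Choose points $t_s$, $s\in\Omega^M$, far from $I$ and from each other. Using wide disjoint bump functions, choose $e=(e_1,\dots,e_M)$ with $e(t_s)=s$, vanishing on $I$ and obeying the stated bounds.

Let $\pi_s$ be the $N(t_s,\sigma^2)$ density. As $\sigma\to0$ the square matrix $(\int\prod_i e_i^{j_i}\pi_s)_{j,s}$ tends to $(\prod_i s_i^{j_i})_{j,s}$, which is a tensor power of an invertible Vandermonde matrix. So for small $\sigma$ there are weights $p_s$ for which $\pi=\sum p_s\pi_s$ satisfies (5). They tend to $3^{-M}$, and so are eventually positive. The case $j=0$ shows that they sum to one. ■

**Proof of Theorem 3.** For each $D\in\mathcal D_v$ choose a walk $u_0,\dots,u_m$ with vertex set $D$ and with $u_0$ adjacent to $v$. Here $m\ge0$ depends on $D$, and vertices may be repeated. Choose an integer $R$ so large that all the functions

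$$\alpha_D(\theta_v)=\kappa^{-(m+1)}\big(\exp\{\nu_D\tau(\theta_v)/R\}-1\big)$$

are bounded by one in modulus.

For each $D$ make $R$ *chains*. A chain has its own variables $x_0,\dots,x_m\in[-\frac12,\frac12]$, and we say that $x_j$ is *sited* at $u_j$. To each chain attach

$$Q=(1+\alpha_D(\theta_v)x_0)\prod_{j=1}^m(1+x_{j-1}x_j),\qquad Q^+=Q\,(1+x_m).$$

For each vertex $u$ apply Lemma 14 with $I=A_u$ and with $M$ the number of variables sited at $u$. The value of $\varepsilon'$ is fixed at the end. This gives a density $\pi_u$, and we substitute a different $e_i(\theta_u)$ for each variable sited at $u$. No variable is sited at $v$, and we take $\pi_v$ to be standard normal. Define

$$f=\prod_u\pi_u\prod_{\text{chains}}Q,\qquad g=Z^{-1}e^{a\tau(\theta_v)}\prod_u\pi_u\prod_{\text{chains}}Q^+,$$

where $Z$ normalises $g$. Each factor of each $Q^+$ lies in $[\frac12,\frac32]$ and depends on one vertex or one edge of $G$.

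Both products over chains have degree at most two in each variable. By (5), integrating out $\theta_u$ for $u\neq v$ is therefore the same as replacing the variables sited at $u$ by independent copies of $X$ and taking expectations. For fixed $\theta_v$, different chains can then be treated separately. We integrate each chain from its far end, using

$$\mathbb E(1+sX)=1,\qquad\mathbb E(1+sX)(1+s'X)=1+\kappa ss' .$$

Suppose that $v\in H$. There are two cases for a chain belonging to $D$.

* If $D\cap H=\emptyset$, then $Q$ integrates to $1$ and $Q^+$ integrates to $1+\kappa^{m+1}\alpha_D=\exp\{\nu_D\tau(\theta_v)/R\}$.
* If $D\cap H\ne\emptyset$, let $j$ be the last index with $u_j\in H$. The integral of $Q^+$ is that of $Q$ multiplied by $1+\kappa^{m-j}x_j$. This multiplier does not involve $\theta_v$.

Taking $H=\{v\}$ shows that $f$ integrates to one. Multiplying over all chains gives (2), with

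$$r_H=-\log Z+\sum_{\text{chains meeting }H}\log(1+\kappa^{m-j}x_j).$$

Suppose next that $v\notin H$. Then $f^H$ and $g^H$, divided by $\prod_{u\in H}\pi_u$, are polynomials in the variables sited in $H$. These polynomials are averages of functions bounded away from zero, so they are positive on the whole closed cube.

In both cases $r_H$ is a smooth function, on a compact cube, of the variables sited in $H\setminus v$. By (5) this function does not depend on the choice of the $e_i$. The variables all vanish on $A$, so $r_H$ is constant there and $f=\prod_u\pi_u$ on $A$. Taking $\varepsilon'$ small enough makes every $r_H$ an $\varepsilon$-Lipschitz function of $\theta$. The remaining regularity statements are immediate from the formulae for $f$ and $g$. ■

### 6.2 Necessity in Theorem 10

Put $G'=G-v$ and $q=k-1$. A *tree-decomposition* of $G'$ attaches a bag of vertices to each node of a tree, so that every vertex and every edge lies in a bag, and the bags containing any given vertex form a subtree.

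Following Mazoit [9], call a bag *small* if it has at most $q$ vertices, and *big* otherwise. A *partial decomposition* is a tree-decomposition that has a small bag and whose big bags are all leaves. A *flap* is the set of vertices of a big bag that are not in the neighbouring bag, which is necessarily small. Two sets *touch* if they intersect or are joined by an edge.

**Lemma 15** ([9], Lemma 1) *Let $X$ and $Y$ be flaps of partial decompositions $\mathcal T_X$ and $\mathcal T_Y$. If $X$ and $Y$ do not touch, there is a partial decomposition each of whose flaps is contained in a flap of $\mathcal T_X$ other than $X$ or in a flap of $\mathcal T_Y$ other than $Y$.*

The next lemma is Mazoit's proof of the Seymour–Thomas duality theorem [11], started from the sets that meet $N(v)$. Decompositions that need only cover a prescribed set are also used in [7].

**Lemma 16** *If $k<w_v(G)$, there is a family $\mathcal B$ of subsets of $V\setminus\{v\}$ such that:*

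1. *every member meets $N(v)$, and every superset in $V\setminus\{v\}$ of a member is a member;*
2. *any two members touch;*
3. *for every set $T$ of at most $q$ vertices of $G'$, some component of $G'-T$ is a member.*

**Proof.** Suppose that some partial decomposition has no flap meeting $N(v)$. Then every neighbour of $v$ is in a small bag, and the small bags form a subtree. Adding $v$ to each of them gives a tree-decomposition of $G$. Completing its bags gives a triangulation whose cliques through $v$ have at most $k$ vertices, contrary to assumption.

So the family of all sets meeting $N(v)$ is closed under supersets and contains a flap of every partial decomposition. Let $\mathcal B$ be a minimal subfamily with these two properties. Then 1 holds. For 3, use the star with central bag $T$ and a leaf bag $D\cup T$ for each component $D$ of $G'-T$.

If 2 fails, there are two members $X,Y$ that do not touch, and we may take both to be minimal under inclusion. The family $\mathcal B\setminus\{X\}$ is closed under supersets. By the minimality of $\mathcal B$, some partial decomposition therefore has $X$ as its only flap in $\mathcal B$. The same holds for $Y$. Lemma 15 now gives a partial decomposition whose flaps are subsets of non-members, and so are non-members. This is a contradiction. ■

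**Proof of necessity.** Suppose that $k<w_v(G)$ and that $c$ is a pool at $v$ on sets of at most $k$ vertices. Consider the multilinear polynomial

$$P(z)=\sum_Hc_H\prod_{u\in H\setminus v}(1-z_u).$$

Connected members of $\mathcal B$ belong to $\mathcal D_v$. So by (1),

$$\deg P\le q,\qquad P(0)=1,\qquad P(\mathbf 1_D)=0\ \text{ for every connected }D\in\mathcal B. \tag{6}$$

Among all multilinear polynomials satisfying (6), choose $P$ to have least degree and then the fewest monomials of that degree. It is not constant, because $\mathcal B$ has a connected member. Let $\prod_{u\in T}z_u$ be a monomial of top degree with nonzero coefficient. Take a component $D\in\mathcal B$ of $G'-T$, and let $S\subseteq T$ be its set of neighbours in $G'$.

Suppose that $S=T$. Then $D\cup T'$ is a connected member of $\mathcal B$ for every $T'\subseteq T$, and so

$$\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}P(\mathbf 1_{D\cup T'})=0 .$$

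This alternating sum annihilates every monomial that omits a variable of $T$. Since $T$ has top degree, the sum equals the coefficient of $\prod_{u\in T}z_u$, a contradiction.

So $S\ne T$. Put

$$\widetilde P(z)=\prod_{u\in T\setminus S}z_u\prod_{u\in S}(1-z_u),$$

which vanishes at $0$. A connected member of $\mathcal B$ that avoids $S$ must meet $D$, since it touches $D$. It is then contained in $D$, and so avoids $T\setminus S$. Hence $\widetilde P$ vanishes at every connected member of $\mathcal B$. Its only monomial of degree $|T|$ is $\pm\prod_{u\in T}z_u$. Subtracting a multiple of $\widetilde P$ removes this monomial from $P$ and preserves (6), contradicting the choice of $P$. ■

### 6.3 Proof of Theorem 12

**Upper bound.** A *$k$-fan* from $x$ to a set $X$ consists of $k$ paths that start at $x$, are otherwise disjoint, and end in $X$. The one-vertex path is allowed. Let $k$ be the largest integer for which some nonempty $X$ has a $k$-fan to $X$ from each of its vertices. This is the $\infty$-admissibility of $G$. Theorem 3 of [15] states that $\lfloor(k+1)/2\rfloor\le\beta(G)\le k$, so $k\le2\beta(G)$. (In Example 13 the degrees give $k\le 6$ directly.) We show that $\gamma(G)\le k$.

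Let $\delta=\max_{|H|\le k}d^L(f^H,g^H)$, which we may assume finite. Let $o_u$ be the supremum of $|h(\theta)-h(\phi)|$ over pairs differing only at $u$.

Every nonempty $X\subseteq V$ has a vertex $x$ with no $(k+1)$-fan to $X$. By Menger's theorem, some $S\subseteq V\setminus\{x\}$ with $|S|\le k-1$ meets every path from $x$ to $X\setminus\{x\}$. Let $D$ be the component of $G-S$ containing $x$, so that $D\cap X=\{x\}$. Put $H=S\cup\{x\}$. The factorisations of $f$ and $g$ give

$$h=h_1(\theta_{D\cup S})+h_2(\theta_{V\setminus D}),\qquad \frac{g^H}{f^H}=\mathbb E_f(e^{h_1}\mid\theta_H)\;\mathbb E_f(e^{h_2}\mid\theta_S).$$

The logarithm of the first expectation differs from $h_1(\theta)$ by at most $\sum_{u\in D\setminus x}o_u$. The second expectation does not involve $\theta_x$. Therefore

$$o_x\le\delta+2\sum_{u\notin X}o_u .$$

Start with $X=V$ and repeatedly remove such a vertex $x$. This gives

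$$d^L(f,g)\le\sum_uo_u\le\tfrac12(3^{|V|}-1)\,\delta .$$

**Lower bound.** Let $b=\beta(G)$. If $b<7$ there is nothing to prove, so let $t$ be an integer with $1\le t\le b/7$. Let $U$ be a set of $b$ vertices, no two of which can be separated by fewer than $b$ others.

Any distinct $i,j\in U$ are joined by $b-1$ internally disjoint paths. If they are not adjacent, this is Menger's theorem. If they are adjacent, suppose that a set $S$ of at most $b-3$ other vertices separates them once the edge $ij$ is deleted. Some third vertex of $U\setminus S$ is then cut off from one of them, say $i$. In $G$ it is separated from $i$ by $S\cup\{j\}$, which is impossible. So Menger's theorem gives $b-2$ paths besides the edge.

*An energy function.* We define variables in $[-1,1]$, each sited at a vertex. For $i,j\in U$ let $\sigma_{ij}$ be sited at $j$. For each ordered pair $i\neq j$ fix $b-1$ paths as above. Give each path its own variable at each of its inner vertices, and give it the end variables $\sigma_{ii}$ and $\sigma_{ij}$. The *cost* of a path is the sum of the absolute differences of its consecutive variables. Put

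$$\mathcal E=\sum_{\text{paths}}\text{cost}+\mu\sum_{j\in U}\Big|\sum_{i\in U}\sigma_{ij}\Big|,\qquad\mu=b-2t-\tfrac32,\qquad s=\sum_{i\in U}\sigma_{ii}.$$

Every term of $\mathcal E$ involves one vertex or one edge of $G$.

*Claim.* Let $|H|\le t$ and fix the variables sited in $H$ arbitrarily. Then every minimiser of $\mathcal E$ over the remaining variables has $s=0$.

To prove this, minimise first over the free inner variables. The cost of each path becomes a function of its two end variables that is $1$-Lipschitz in each. It equals $|\sigma_{ii}-\sigma_{ij}|$ unless the path has an inner vertex in $H$. For each pair $(i,j)$ at most $t$ paths are exceptional in this way.

Let $j\in U\setminus H$ and suppose that $\sigma_{ij}\ne\sigma_{ii}$. Moving $\sigma_{ij}$ a small distance $\eta$ towards $\sigma_{ii}$ changes the energy by at most

$$\{-(b-1-t)+t+\mu\}\eta=-\eta/2 .$$

So at a minimiser $\sigma_{ij}=\sigma_{ii}$ for all $i\in U$ and $j\in U\setminus H$. In particular $\sum_i\sigma_{ij}=s$ for each such $j$.

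Suppose now that $s>0$. Since $b>2t$, some $i\in U\setminus H$ has $\sigma_{ii}>-1$. Decrease $\sigma_{ij}$ by a small $\eta$ for every $j\in U\setminus H$, including $j=i$. For each such $j$ the penalty falls by $\mu\eta$, and the cost of the paths from $i$ to $j$ rises by at most $2t\eta$. For each $j\in U\cap H$ the cost of those paths rises by at most $(b-1)\eta$. The total change is at most

$$\big\{t(b-1)-(b-t)(b-4t-\tfrac32)\big\}\eta .$$

This is negative, because $b-t\ge6b/7$ and $b-4t-\frac32\ge3t/2$. The case $s<0$ is symmetric, and the claim follows.

*The densities.* For each vertex $u$ choose a continuous surjection from $\mathbb R$ onto the cube of variables sited at $u$, using a space-filling curve. In this way regard $\mathcal E$ and $s$ as continuous functions of $\theta$. With $\pi$ the standard normal density on $\Theta$ and $\ell>0$, put

$$f\propto\pi e^{-\ell\mathcal E},\qquad g\propto fe^{s}.$$

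Then $f,g\in\mathcal F(G)$ and $d^L(f,g)=2b$. Also $g^H/f^H$ is a constant multiple of $\mathbb E_f(e^s\mid\theta_H)$.

Fix $H$ with $|H|\le t$, and fix $0<\eta<b$. Let $\mathcal E^*$ be the minimum of $\mathcal E$ given the variables sited in $H$. It is a continuous function of those variables. By the claim and compactness, there is $c>0$ with $\mathcal E-\mathcal E^*\ge c$ wherever $|s|\ge\eta$.

Under $\pi$ the variables sited outside $H$ are independent of $\theta_H$, and their law has full support on a compact cube. It therefore gives mass bounded away from zero to balls of any fixed radius centred in that cube. As $\mathcal E$ is Lipschitz in the variables, the event $\{\mathcal E-\mathcal E^*\le c/2\}$ has conditional $\pi$-probability at least some $c'>0$, whatever the value of $\theta_H$. Hence

$$\mathbb P_f(|s|\ge\eta\mid\theta_H)\le e^{-\ell c/2}/c' .$$

Since $|s|\le b$ and $\eta$ was arbitrary, $\mathbb E_f(e^s\mid\theta_H)\to1$ uniformly in $\theta_H$ as $\ell\to\infty$. Thus $d^L(f^H,g^H)\to0$ whenever $|H|\le t$. Taking $t=\lfloor b/7\rfloor$ gives $\gamma(G)\ge t+1>b/7$. ■

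## References

[1] Besag, J. (1974) "Spatial interaction and the statistical analysis of lattice systems" J. R. Statist. Soc. B 36, 192–236.

[2] Chan, H. and Darwiche, A. (2005) "A distance measure for bounding probabilistic belief change" Int. J. Approx. Reasoning 38, 149–174.

[3] Daskalakis, C. and Pan, Q. (2017) "Square Hellinger subadditivity for Bayesian networks and its applications to identity testing" Proceedings of COLT.

[4] DeRobertis, L. (1978) "The use of partial prior knowledge in Bayesian inference" Ph.D. dissertation, Yale University.

[5] Ding, M., Daskalakis, C. and Feizi, S. (2021) "GANs with conditional independence graphs: on subadditivity of probability divergences" Proceedings of AISTATS. arXiv:2003.00652.

[6] Kikuchi, R. (1951) "A theory of cooperative phenomena" Phys. Rev. 81, 988–1003.

[7] Korhonen, T. and Lokshtanov, D. (2022) "An improved parameterized algorithm for treewidth" arXiv:2211.07154.

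[8] Lauritzen, S.L. (1996) "Graphical Models" Oxford University Press.

[9] Mazoit, F. (2013) "A simple proof of the tree-width duality theorem" arXiv:1309.2266.

[10] Mizrahi, Y.D., Denil, M. and de Freitas, N. (2014) "Distributed parameter estimation in probabilistic graphical models" Advances in Neural Information Processing Systems 27. arXiv:1406.3070.

[11] Seymour, P.D. and Thomas, R. (1993) "Graph searching and a min-max theorem for tree-width" J. Combin. Theory B 58, 22–33.

[12] Smith, J.Q. (2007) "Local robustness of Bayesian parametric inference and observed likelihoods" Research report, University of Warwick.

[13] Smith, J.Q. and Daneshkhah, A. (2010) "On the robustness of Bayesian networks to learning from non-conjugate sampling" Int. J. Approx. Reasoning 51, 558–572.

[14] Smith, J.Q. and Rigat, F. (2012) "Isoseparation and robustness in parametric Bayesian inference" Ann. Inst. Statist. Math. 64, 495–519.

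[15] Weißauer, D. (2019) "On the block number of graphs" SIAM J. Discrete Math. 33. arXiv:1702.04245.

[16] Yeung, R.W., Lee, T.T. and Ye, Z. (2002) "Information-theoretic characterizations of conditional mutual independence and Markov random fields" IEEE Trans. Inform. Theory 48, 1996–2011.
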